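# How Often Safe RL Steps Fail in Robust Linear MPC: A Sharp Exponent for Batch Learning under Polyhedral Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we quantify the safety obtained when Reinforcement Learning tunes the model and the disturbance set of a robust linear MPC scheme under the condition, proposed by Gros and Zanon, that they cover all observed transitions. We consider linear systems with $m\ge2$ inputs, polyhedral state constraints on which the inputs act directly, bounded i.i.d. noise of bounded density, and bounded signals and models. Learning proceeds in $T$ batches of fixed size, started from a fixed distribution. For every such learning rule, the inputs certified by the MPC scheme cause $O(T^{m/(m+2)})$ expected constraint violations, up to logarithmic factors. The exponent is sharp. For each large $T$, we construct a problem on which the constrained policy gradient step, with exact gradients and started at the true model, causes $\Omega(T^{m/(m+2)})$ expected violations. Keeping the true model would give $O(\log T)$. Exact minimization of the closed-loop cost admits the same lower bound.

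## I. Introduction

Reinforcement Learning (RL) improves a control policy using data collected in closed loop. Robust Model Predictive Control (MPC) is a natural choice for that policy when constraints matter, because it enforces them whenever its model and disturbance set cover the real dynamics.

Gros and Zanon [1] let the policy gradient adjust both the model and the disturbance set. To maintain safety, they constrain each RL step so that the new parameters cover all the transitions observed so far. They point out that finite data cannot make this guarantee certain, and leave its quantification open [1, Sec. III-B]. The same condition underlies [2], [3], whose guarantees hold provided that the learned model is valid.

When the dynamics are known and only the disturbance set is learned, the residuals are i.i.d. and finite-sample guarantees are available [4], [5]. For instance, a risk $\varepsilon$ is reached in [5] with order $1/\varepsilon$ samples. Results for unknown dynamics, such as [6], [7], work with a set of models that contains the true one. In [1], by contrast, a single model is selected for its performance, and that selection determines the next data.

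The closest statistical result that we know of is due to Block, Rakhlin and Shetty [8]. It implies that consistent halfspace learners make $\tilde O(\sqrt T)$ mistakes when the conditional law of each sample is dominated by a fixed measure. Deterministic policies do not meet this condition. Nor does the exploration of [1] meet it uniformly, as it must vanish for the gradient estimate to become exact and can collapse on active constraints.

In this paper, we show that the worst-case exponent of the number of violations is $m/(m+2)$, where $m\geq2$ is the number of inputs. The setting is batch learning for linear systems with polyhedral constraints, under Assumption 1 below. The exponent does not depend on the number of states, and exceeds $1/2$ as soon as $m\ge3$. The upper bound holds for any update rule satisfying the data condition and requires no excitation. The lower bound is attained by the RL step of [1] itself, on a problem whose cost and parametrization depend on $T$.

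The paper is organized as follows. Section II describes the learning scheme, and Section III proves the upper bound. Section IV constructs the matching example for the policy gradient step. Section V treats exact minimization, including a lower bound on a fixed problem that holds however the data are collected.

## II. Background on Safe RL Steps

This section recalls the parts of [1] that we need and states our assumptions. Norms are Euclidean, and $|\mu|$ is the total mass of a measure $\mu$. The letters $c,C$ denote positive constants independent of $T$, which may change from line to line.

### A. Robust MPC policy

The real system and its safe states are
$$
s_+=As+Ba+w,\qquad X=\{s\mid g_i^\top s\le\bar s_i,\ i=1,\dots,n_c\},\tag{1}
$$
with $s\in\mathbb R^n$, $a\in\mathbb R^m$ and $\|g_i\|=1$. A parameter $\theta\in\Theta$ specifies an affine nominal model $F_\theta$, a nonempty compact disturbance set $W_\theta$, and the rest of the MPC scheme. We call the input $a$ *certified* at $s$ if
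$$
F_\theta(s,a)+W_\theta\subseteq X.\tag{2}
$$
A feasible robust MPC scheme delivers certified inputs. This remains true under the exploration of [1], which adds $d^\top a$ to the MPC cost with $d\sim\mathcal N(0,\sigma I)$, and under its interior-point relaxation with parameter $\tau$. Our upper bounds use no other property of the controller.

### B. Admissible updates

In batch $t=1,\dots,T$, the parameter is fixed at $\theta_t$ and $N$ transitions are collected. A parameter $\theta\in\Theta$ is *admissible* for a data set if
$$
s_+-F_\theta(s,a)\in W_\theta\quad\text{for all its transitions }(s,a,s_+).\tag{3}
$$
A learning rule is admissible if each $\theta_t$ is admissible for batches $1,\dots,t-1$. The safe RL step of [1, Sec. VI], with exact gradient, is the admissible rule
$$
\theta_{t+1}=\arg\min_{\theta\text{ admissible}}\ \tfrac12\|\theta-\theta_t\|^2+\alpha\nabla J(\theta_t)^\top(\theta-\theta_t).\tag{4}
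$$
Here $J(\theta)$ is the discounted cost of the deterministic MPC policy, for a stage cost $L$ and a discount factor $\gamma\in[0,1)$.

We write $V_T$ for the number of transitions in the $T$ batches whose input is certified and whose next state lies outside $X$. If the MPC scheme is always feasible, $V_T$ counts all transitions that end outside $X$.

### C. Assumptions and baseline

Let $\mathcal F_{t-1}$ be the history before batch $t$, including $\theta_t$.

**Assumption 1.**

a. The disturbances are i.i.d. and bounded. Each is independent of everything generated before it, including the current state and input. Each $g_i^\top w$ has a density bounded by $\rho$.

b. All transitions satisfy $\|(s,a)\|\le R$, and all the models $F_\theta$ are $R$-Lipschitz.

c. There is a fixed finite measure $\nu$ such that, conditionally on $\mathcal F_{t-1}$, the law of each state of batch $t$ is at most $\nu$.

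d. $B^\top g_i\ne0$ for every $i$.

*Remark:* Given a and b, item c holds if $w$ has a bounded density and the trajectories of each batch start afresh from a fixed distribution, possibly a single point. The simulations of [1] restart in this way. Nothing is assumed about the law of the inputs.

As a baseline, we record the classical argument for a known model.

**Proposition 1.** *Suppose that Assumption 1a holds and that every $F_\theta$ equals $As+Ba$ up to an offset. Then any admissible rule satisfies $\mathbb E V_T\le n_c(N+1+\log T)$.*

*Proof.* By (2) and (3), a certified input violates constraint $i$ in batch $t$ only if $g_i^\top w$ exceeds its $N(t-1)$ values from the earlier batches. By exchangeability, this has probability at most $1/(N(t-1)+1)$. Summing gives the bound. ∎

## III. Safety of Admissible Updates

In this section, we bound $V_T$ when the model is also learned. A violating transition is then separated from the earlier ones by a halfspace, so we first bound how often such separations can occur.

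### A. Separation with partly random coordinates

In the next Proposition, the coordinates $x$ have a dominated law, while the coordinates $v$ are arbitrary. Only the dimension of $v$ enters the exponent. The proof combines a coverage argument, in the spirit of [8], [9], with the enlargement by a unit ball used in convex approximation [10], [11].

**Proposition 2.** *Let $k\ge1$, let $\varepsilon\in(0,1]$, and let $\lambda$ be a fixed finite measure on $\mathbb R^l$. For $t\le T$, consider $\mathcal F_t$-measurable events $E_t$ and points $Z_t=(x_t,v_t)\in\mathbb R^l\times\mathbb R^k$ with $\|Z_t\|\le R'$. Let $\ell_t$ be $\mathcal F_{t-1}$-measurable, affine, $1$-Lipschitz functions. Suppose that:*

*(i) $\mathbb P[E_t,\ x_t\in\cdot\mid\mathcal F_{t-1}]\le\lambda$;*

*(ii) $\ell_t(Z_t)\ge\varepsilon$ on $E_t$, and $\ell_t(Z_j)\le0$ on $E_j$ for all $j<t$.*

*Then, with $C$ depending only on $l,k,R'$,*
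$$
\Big(\sum_{t=1}^T\mathbb P[E_t]\Big)^2\le C\,T\,|\lambda|\,\varepsilon^{-(k+1)/2}\log(2/\varepsilon).\tag{5}
$$

*Proof.* Define
$$
\mu_t=\mathbb P[E_t,\ Z_t\in\cdot\mid\mathcal F_{t-1}],\qquad H_t=\sum_{j<t}\mu_j\{\ell_t\ge\varepsilon/2\}.
$$

We first bound $H_t$, working within the ball of radius $R'$. There is a family $\mathcal S$ of at most $(C/\varepsilon)^{l+k+1}$ sets such that every affine $1$-Lipschitz function $\ell$ has some $S\in\mathcal S$ with
$$
\{\ell\ge\varepsilon/2\}\subseteq S\subseteq\{\ell>0\}.
$$
Indeed, if $|\ell(0)|>R'+1$, we take the empty set or the whole ball. Otherwise, we round the coefficients of $\ell$ to obtain $\ell'$ with $|\ell-\ell'|\le\varepsilon/8$ on the ball, and take $S=\{\ell'\ge\varepsilon/4\}$.

Since $e^z(1-z)\le1$, for each fixed $S$ the process
$$
M_t(S)=\prod_{j\le t}e^{\mu_j(S)}\big(1-\mathbf 1\{E_j,\ Z_j\in S\}\big)
$$
is a nonnegative supermartingale started at $1$. For the set $S$ associated with $\ell_t$, condition (ii) shows that no factor with $j<t$ vanishes. Hence $e^{H_t}\le\sum_{S\in\mathcal S}M_{t-1}(S)$, and Jensen's inequality gives
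$$
\mathbb E H_t\le\log\#\mathcal S\le C\log(2/\varepsilon).\tag{6}
$$

We next spread the measures $\mu_t$ in the coordinates $v$. Write $\nabla_v\ell_t=\beta_tn_t$, with $\beta_t\in[0,1]$ and $\|n_t\|=1$. The cap
$$
D_t=\{e\in\mathbb R^k\mid\|e\|\le1,\ n_t^\top e\ge1-\varepsilon/2\}
$$
has a volume $\varpi\ge c\,\varepsilon^{(k+1)/2}$ that does not depend on $t$. Let $\tilde\mu_t$ be obtained from $\mu_t$ by adding to $v$ an independent uniform point of $D_t$. Let $\bar\lambda$ be the product of $\lambda$ with the Lebesgue measure on the ball of radius $R'+1$ in $\mathbb R^k$. By (i), $\tilde\mu_t$ has a density $\varphi_t\le1/\varpi$ with respect to $\bar\lambda$.

The measure $\mu_t$ is concentrated on $\{\ell_t\ge\varepsilon\}$, so $\tilde\mu_t$ is concentrated on $\{\ell_t\ge\beta_t+\varepsilon/2\}$. Moreover, a shift of $v$ of length at most $1$ changes $\ell_t$ by at most $\beta_t$. For $j<t$, it follows that
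$$
\int\varphi_t\varphi_j\,d\bar\lambda\le\frac{\tilde\mu_j\{\ell_t\ge\beta_t+\varepsilon/2\}}{\varpi}\le\frac{\mu_j\{\ell_t\ge\varepsilon/2\}}{\varpi}.
$$
We also have $\int\varphi_t^2\,d\bar\lambda\le1/\varpi$. The Cauchy–Schwarz inequality therefore yields
$$
\Big(\sum_t|\mu_t|\Big)^2\le|\bar\lambda|\int\Big(\sum_t\varphi_t\Big)^2d\bar\lambda\le\frac{|\bar\lambda|}{\varpi}\Big(T+2\sum_tH_t\Big).
$$
Taking expectations, and using (6) and Jensen's inequality, proves (5). ∎

### B. Bound on the number of violations

Two features of the control problem strengthen the application of (5). Fixing the size of a violation determines one input, which leaves $k=m-1$ free coordinates. Small violations can also be restricted to the upper tail of the noise, which makes $|\lambda|$ small.

**Proposition 3.** *Under Assumption 1, every admissible learning rule satisfies, for $T\ge3$,*
$$
\mathbb E V_T\le
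\begin{cases}
C\,T^{\frac m{m+2}}(\log T)^{\frac2{m+2}},&m\ge3,\\[2pt]
C\,T^{\frac12}(\log T)^{\frac32},&m=2.
\end{cases}\tag{7}
$$
*The constant depends only on $A$, $B$, $X$, $N$, $R$, $\rho$, $|\nu|$ and the bound on $w$.*

*Proof.* It suffices to treat one constraint $g^\top s\le\bar s$ and one of the $N$ positions in the batch. Let $(s_t,a_t,s_t^+)$ be the transition at that position in batch $t$, and let $w_t$ be its disturbance. Set
$$
\omega_t=g^\top w_t,\qquad y_t=g^\top s_t^+-\bar s,\qquad f_t(s,a)=g^\top F_{\theta_t}(s,a)+\max_{w\in W_{\theta_t}}g^\top w-\bar s.
$$
The function $f_t$ is affine, $R$-Lipschitz and $\mathcal F_{t-1}$-measurable. Let $\mathcal C_t$ be the event that $a_t$ is certified. Conditions (2) and (3) give
$$
f_t(s_t,a_t)\le0\ \text{ on }\mathcal C_t,\qquad f_t(s_j,a_j)\ge y_j\ \text{ for }j<t.\tag{8}
$$

*Restriction to the tail.* The function $\Phi(z)=\mathbb P[g^\top w>z]$ is $\rho$-Lipschitz, and $U_t=\Phi(\omega_t)$ is uniform on $[0,1]$. Write $y_t=\omega_t-z_t$, where $z_t$ is determined by $(s_t,a_t)$. Given $\mathcal F_{t-1},s_t,a_t$, the event $y_t>0$ has probability $\Phi(z_t)$. If $0<U_t\le\Phi(z_t)/2$, then $y_t>0$ and $\rho y_t\ge\Phi(z_t)-U_t\ge U_t$. Therefore
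$$
\mathbb P[\mathcal C_t,\ y_t>0]\le2\,\mathbb P[\mathcal C_t,\ U_t\le\rho y_t].\tag{9}
$$

Let $r_0=(\log T/T)^{2/(m+2)}$ and $\vartheta=\min\{1,\|B^\top g\|/(4R)\}$. The values $y_t\le r_0$ contribute at most $\rho r_0$ to the probability on the right of (9). The other values are covered by the events
$$
E_t=\mathcal C_t\cap\{r<y_t\le(1+\vartheta)r,\ U_t\le2\rho r\},
$$
for $r=r_0(1+\vartheta)^i$, $i\ge0$. As $y_t$ is bounded, only $O(\log T)$ levels $r$ are needed, and they are bounded. Fix one of them.

*Elimination of one input.* By Assumption 1d, there are orthonormal coordinates $a=(p,v)\in\mathbb R\times\mathbb R^{m-1}$ in which $g^\top Ba=\|B^\top g\|\,p$ with a nonzero coefficient. For $x=(s,\omega)$, define
$$
\hat p(x)=\frac{r+\bar s-\omega-g^\top As}{\|B^\top g\|},\qquad\hat f_t(x,v)=f_t\big(s,(\hat p(x),v)\big).
$$
On $E_j$, we have $|p_j-\hat p(x_j)|=(y_j-r)/\|B^\top g\|\le r/(4R)$. With $Z_j=(x_j,v_j)$, (8) then gives
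$$
\hat f_t(Z_t)\le r/4\ \text{ on }E_t,\qquad\hat f_t(Z_j)\ge3r/4\ \text{ on }E_j,\ j<t.
$$

Choose a constant $K$ that bounds all the levels and the Lipschitz constants of all the $\hat f_t$. Then $\ell_t=(3r/4-\hat f_t)/K$ satisfies condition (ii) of Proposition 2 with $\varepsilon=r/(2K)$.

For condition (i), take $\lambda$ to be the product of $\nu$ with the law of $g^\top w$ restricted to $\{\Phi\le2\rho r\}$. Its mass is at most $2\rho r|\nu|$. Applying (5) with $k=m-1$ gives
$$
\sum_t\mathbb P[E_t]\le C\big(T\,r^{1-m/2}\log T\big)^{1/2}=C\,Tr_0\,(r_0/r)^{(m-2)/4}.
$$
The sum over the levels is at most $CTr_0$ for $m\ge3$, and at most $CTr_0\log T$ for $m=2$. Together with (9), this proves (7). ∎

### C. Non-polyhedral constraints

The simulations of [1] confine the state to a ball. Proposition 2 also covers such constraints, with a larger exponent that we do not claim to be sharp.

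**Proposition 4.** *Let $X$ be any closed set. Suppose that the disturbances are i.i.d., independent of the past and bounded, with a bounded density, and that Assumptions 1b and 1c hold. If every $W_\theta$ is defined by a fixed number of linear inequalities, then any admissible rule satisfies*
$$
\mathbb E V_T\le C\,T^{\frac{m+3}{m+5}}(\log T)^{\frac2{m+5}},\qquad T\ge3.
$$

*Proof.* Each inequality $n^\top w\le\bar w$ of $W_{\theta_t}$, normalized so that $\|n\|=1$, defines an affine function
$$
\ell_t(s,w,a)=n^\top\big(As+Ba+w-F_{\theta_t}(s,a)\big)-\bar w
$$
with bounded Lipschitz constant. It is nonpositive on all earlier batches. A certified input can cause a violation only if one of these functions is positive.

Fix the inequality and the position in the batch. The event $0<\ell_t<r$ has probability at most $Cr$. To the events $\ell_t\ge r$ we apply Proposition 2, after rescaling, with $x=(s,w)$ and $v=a$. For $r=(\log T/T)^{2/(m+5)}$, this gives
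$$
\mathbb E V_T\le CTr+C\big(Tr^{-(m+1)/2}\log T\big)^{1/2}\le CTr.\qquad∎
$$

## IV. Violations under Policy Gradient Steps

We now show that the step (4) attains the exponent in (7).

### A. System and MPC scheme

Let $m\ge2$, and split the input as $a=(p,v)\in\mathbb R\times\mathbb R^{m-1}$. The real system is
$$
s_+=p+w,\qquad w\sim\mathrm{Unif}[-1,0],\qquad X=\{s\le0\},\qquad s_0=0.\tag{10}
$$
An input is thus safe exactly when $p\le0$. The inputs $v$ have no effect on the state, but the model can attribute one to them:
$$
F_\theta(s,a)=p-b^\top v,\qquad W_\theta=[-4m,\,u].
$$
The MPC scheme has horizon one and holds $v$ at a set-point $v_\theta$:
$$
\min_{a}\ \tfrac12(p-5m)^2+d^\top a\quad\text{s.t.}\quad v=v_\theta,\quad|p|\le5m,\quad p-b^\top v+u\le0.\tag{11}
$$
Its last constraint is (2).

In all the cases below, $b$ and $v$ are bounded in terms of $m$, with $|b^\top v|\le4m-1$ and $|u|\le m$. Hence (11) is always feasible, and the deterministic policy applies
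$$
p_\theta=b^\top v_\theta-u.
$$
The lower end of $W_\theta$ excludes no residual, so admissibility reduces to
$$
w+b^\top v\le u\quad\text{for all recorded pairs }(v,w).\tag{12}
$$
Assumption 1 holds with constants depending only on $m$. In particular, $\nu$ can be taken as a unit mass at $0$ plus the Lebesgue measure on $[-5m-1,5m]$.

The scheme applies $p_\theta$ whenever $d_1\le0$, which has probability at least $1/2$ for every $\sigma\ge0$. A value $p\in[0,5m]$ causes a violation with probability $\min\{p,1\}\ge p/(5m)$. Writing $p_t=p_{\theta_t}$ from now on, we obtain
$$
\mathbb E V_T\ge\frac1{10m}\sum_{t=1}^T\mathbb E\max\{p_t,0\}.\tag{13}
$$

### B. Parametrization and stage cost

The set-point will sweep over a slowly rising paraboloid. At resolution $h$, it visits about $h^{-m/2}$ regions, each of which can be cut off from most earlier data by a hyperplane. It stays about $1/h$ batches in each, long enough for the gradient to tilt the model and raise $p_\theta$ to order $h$. The balance $T\approx h^{-1-m/2}$ produces the exponent.

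Let $q=\lfloor T^{1/(m+2)}\rfloor$ and $\Lambda=2\alpha T$, so that $q^{m+2}\le T\le(2q)^{m+2}$. Take a path through the grid $\{0,1/q,\dots,(q-1)/q\}^{m-2}$ that moves between neighbors and visits each node once. Traversing it back and forth gives a sequence $\xi_0,\xi_1,\dots$ with two properties:

- $\|\xi_{i+1}-\xi_i\|\le1/q$;
- each node occurs at most twice among any $q^{m-2}$ consecutive terms.

For $m=2$, all the $\xi_i$ are the empty vector.

Fix a smooth nondecreasing function $\chi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. For $\zeta\in I_i=[iq^2,(i+1)q^2)$, define
$$
x(\zeta)=\xi_i+\chi(\zeta/q^2-i)(\xi_{i+1}-\xi_i),\qquad\Gamma(\zeta)=\big(x(\zeta),\ \zeta/\Lambda-\|x(\zeta)\|^2\big).
$$
The curve $\Gamma$ is smooth, and on $[0,\Lambda]$ it satisfies
$$
\|\Gamma\|_1\le2m-3,\qquad1+\|\Gamma\|^2\le m^2,\qquad\|\Gamma'\|\le Cq^{-3}.\tag{14}
$$
The parameters are
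$$
\theta=(b,u,\zeta)\in[-2,2]^{m-1}\times[-m,m]\times[0,\Lambda],\qquad v_\theta=\Gamma(\zeta).
$$
Writing $v=(x,z)$ with $z$ scalar, we use the stage cost
$$
L(s,a)=(1-\gamma)\Big[\kappa\max\{s,0\}-p-\Lambda\big(z+\|x\|^2\big)\Big],\tag{15}
$$
where $\kappa\ge0$ is an optional penalty on violations. Then
$$
J(\theta)=\psi(p_\theta)-\zeta,\qquad\psi(p)=\gamma\kappa\,\mathbb E\max\{p+w,0\}-p.
$$
The function $\psi$ is convex, and $\psi'$ is bounded and $\kappa$-Lipschitz. Thus $\nabla J$ is bounded and Lipschitz, uniformly in $T$. Since $\mathbb E\max\{p+w,0\}=p^2/2$ on $[0,1]$, we also have
$$
\psi(p)\ge-p\ \text{ for all }p,\qquad\psi(p)\le-p/2\ \text{ for }0\le p\le1/(1+\kappa).\tag{16}
$$

### C. Lower bound

**Proposition 5.** *Fix $m\ge2$, $N\ge1$, a step size $\alpha>0$, and $\kappa\ge0$ with $\alpha\kappa m^2\le1$. Run (4) on the problem above from $\theta_1=0$, with any $\sigma\ge0$. For all sufficiently large $T$,*
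$$
\mathbb E V_T\ge c\,T^{m/(m+2)}.
$$
*The constant $c$ and the threshold on $T$ depend only on $m,N,\alpha,\kappa$.*

*Proof.* Write $\eta=(b,u)$ and $v_t=\Gamma(\zeta_t)$. Let $\Delta$ be the diameter of the box containing $\eta$. By (12), the admissible set is the product of $[0,\Lambda]$ and a closed convex set of values of $\eta$ containing $0$. The step (4) therefore splits into separate steps for $\zeta$ and $\eta$.

*Motion of the set-point.* By (14),
$$
\partial_\zeta J=\psi'(p_\theta)\,b^\top\Gamma'(\zeta)-1=-1+O(q^{-3}).
$$
For large $T$, the bound $\Lambda$ is therefore never reached, and
$$
\alpha/2\le\zeta_{t+1}-\zeta_t\le3\alpha/2.\tag{17}
$$
Each interval $I_j$ thus contains at most $3q^2/\alpha$ iterates.

Fix $i$ with $(i+1)q^2\le\alpha(T-1)/2$. The set $\mathcal T_i=\{t\mid\zeta_t\in I_i\}$ consists of at least $q^2/(2\alpha)$ consecutive indices, all smaller than $T$.

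*An optimistic parameter.* Let $H=4\Delta^2+16\alpha+2+1/\alpha$ and $\delta=H/q^2$. Define $\eta^\circ=(b^\circ,u^\circ)$ by
$$
b^\circ=(2\xi_i,1),\qquad u^\circ=\|\xi_i\|^2+iq^2/\Lambda-\delta.
$$
This point lies in the box for large $T$. Along the curve, it would certify the input
$$
p^\circ(\zeta)=b^{\circ\top}\Gamma(\zeta)-u^\circ=\delta+\frac{\zeta-iq^2}{\Lambda}-\|x(\zeta)-\xi_i\|^2.\tag{18}
$$
We have $q^2/\Lambda\le1/(2\alpha q^2)\le\delta$ and $q^{-2}\le\delta/2$. Hence
$$
p^\circ\le2\delta\ \text{ on }[0,(i+1)q^2),\qquad p^\circ\ge\delta/2\ \text{ on }I_i.\tag{19}
$$

*It is admissible with constant probability.* Call an index $j\le i$ *exposed* if $p^\circ>0$ somewhere on $I_j$. By (18), an exposed index satisfies
$$
i-j\le1+\delta\Lambda/q^2\le Cq^{m-2},\qquad\|\xi_j-\xi_i\|\le\sqrt{2\delta}+1/q\le C/q.
$$
The second condition leaves a bounded number of grid nodes. Each of them occurs a bounded number of times in the range allowed by the first. The number of exposed indices is therefore bounded, and at most $C_1q^2$ transitions are collected in exposed intervals, for a constant $C_1$.

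Let $\mathcal G_i$ be the event that all these transitions have $w\le-2\delta$. Whether a transition is among them is known before its disturbance is drawn. The product of the factors $\mathbf 1\{w\le-2\delta\}/(1-2\delta)$ over these transitions thus has mean one. It follows that
$$
\mathbb P[\mathcal G_i]\ge(1-2H/q^2)^{C_1q^2}\ge c_1>0\tag{20}
$$
for large $T$, uniformly in $i$.

On $\mathcal G_i$, every transition up to the end of $\mathcal T_i$ satisfies $w+p^\circ(\zeta_t)\le0$. In exposed intervals this follows from (19), and in the others from $w\le0$. By (12), $\eta^\circ$ is then feasible in every step $t\in\mathcal T_i$.

*The iterates are nearly as optimistic.* The update of $\eta$ is a projected gradient step on the convex function $G_t(\eta)=\psi(b^\top v_t-u)$. By (14), its gradient has Lipschitz constant at most $\kappa m^2\le1/\alpha$. On $\mathcal G_i$, for $t\in\mathcal T_i$, we use the standard chain of inequalities (see, e.g., [12])
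$$
\begin{aligned}
G_t(\eta_{t+1})&\le G_t(\eta_t)+\nabla G_t(\eta_t)^\top(\eta_{t+1}-\eta_t)+\frac{\|\eta_{t+1}-\eta_t\|^2}{2\alpha}\\
&\le G_t(\eta^\circ)+\frac{\|\eta_t-\eta^\circ\|^2-\|\eta_{t+1}-\eta^\circ\|^2}{2\alpha}.
\end{aligned}\tag{21}
$$
The first follows from smoothness. The second follows from the strong convexity of the objective in (4), the feasibility of $\eta^\circ$, and the convexity of $G_t$.

By (16) and (19), $G_t(\eta^\circ)\le-\delta/4$ for large $T$. By (14), (16) and (17),
$$
p_{t+1}\ge b_{t+1}^\top v_t-u_{t+1}-Cq^{-3}\ge-G_t(\eta_{t+1})-Cq^{-3}.
$$
Summing (21) over $\mathcal T_i$, we find that on $\mathcal G_i$
$$
\sum_{t\in\mathcal T_i}p_{t+1}\ge\frac H{8\alpha}-\frac{\Delta^2}{2\alpha}-\frac Cq\ge2-\frac Cq\ge1.
$$
The sets $\mathcal T_i$ are disjoint, and there are at least $cT/q^2$ eligible indices $i$. Equations (13) and (20) then give $\mathbb E V_T\ge cT/q^2\ge cT^{m/(m+2)}$. ∎

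The initial parameter contains the true model and a valid disturbance set, so the initial policy is safe with probability one. Had $b$ been kept at its initial value, Proposition 1 would apply. For $m=2$, the curve $\Gamma$ is linear, and the mechanism is that of records in a sequence with a linear trend [13].

Some caveats are in order. The system is fixed, but $\Gamma$ and the weight $\Lambda$ depend on $T$. This suffices to show that the exponent in (7) is sharp, since the constant there depends on neither. Also, (11) is solved with $\tau=0$, and its constraints prevent the exploration from spreading $v$. Some degeneracy of this kind is necessary for $m\ge3$, because a fixed dominating measure for the states and inputs together would give $\tilde O(\sqrt T)$ by [8].

## V. Violations under Exact Minimization

In this section, we show that the special curve $\Gamma$ is not needed when the learner reaches its objective, namely a minimizer of $J$ over the admissible parameters. We keep (10) and (11), and make the set-point a free parameter:
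$$
\theta=(b,u,\bar v),\qquad\|b\|\le1,\quad|u|\le1,\quad\|\bar v\|\le1,\qquad v_\theta=\bar v.\tag{22}
$$
The proof counts empty caps, a device familiar from the study of random polytopes [14].

**Proposition 6.** *Let $m\ge2$, use the parametrization (22), and let $T$ be sufficiently large.*

*a. There is an $h$ of order $T^{-2/(m+2)}$ with the following property. If $L=(p-2h)^2+h^2\|v\|^2$ and each $\theta_t$ is an admissible minimizer of $J$, then $\mathbb E V_T\ge cT^{m/(m+2)}$ for every $\sigma\ge0$.*

*b. Let $L=-p$. Collect $T$ transitions with any causal choice of inputs satisfying $\|v\|\le1$. With probability at least $1/2$, the policy of every admissible minimizer of $J$ violates the constraint with probability at least $cT^{-2/m}$ at each time step.*

*Proof.* Let $h\in(0,1/8]$, and call a transition *high* if $w>-2h$. Choose $K\ge c_0h^{-(m-2)/2}$ unit vectors $n_i\in\mathbb R^{m-1}$ at mutual distances greater than $8\sqrt h$, where $c_0$ depends only on $m$. For $r\in[1/2,1]$, the cap
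$$
\{v\mid\|v\|\le r,\ n_i^\top v>r-2h\}
$$
lies within distance $2\sqrt h$ of $rn_i$. These $K$ caps are therefore disjoint. This gives the following observation.

$(\ast)$ Suppose that all recorded inputs have $\|v\|\le r$, and that fewer than $K$ high transitions have $\|v\|>r-2h$. Then some cap $i$ contains no high transition. By (12), the parameter $(b,u,\bar v)=(n_i,\,r-2h,\,rn_i)$ is admissible, and it has $p_\theta=2h$.

For part b, choose $h$ such that $4hT=c_0h^{-(m-2)/2}$, so that $h=cT^{-2/m}$. The expected number of high transitions is $2hT\le K/2$. By Markov's inequality, $(\ast)$ applies with $r=1$ with probability at least $1/2$. Every minimizer then has $p_\theta\ge2h$, which proves the claim.

For part a, set $r_j=1/2+2hj$ and $j_{\max}=\lfloor1/(4h)\rfloor$. Let $Y_t$ be the number of high transitions before batch $t$, and let $j_t=\lfloor Y_t/K\rfloor+1$. We show by induction on $t$ that
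$$
j_t\le j_{\max}\quad\Longrightarrow\quad\|\bar v_t\|\le r_{j_t}\ \text{ and }\ p_t\ge h.\tag{23}
$$

Write $j=j_t$. By the induction hypothesis, all earlier inputs have $\|v\|\le r_j$. Those with $\|v\|>r_j-2h$ belong to batches $t'$ with $j_{t'}=j$. Such batches have so far produced at most $Y_t-(j-1)K<K$ high transitions. Hence $(\ast)$ applies with $r=r_j$, and the optimality of $\theta_t$ gives
$$
(p_t-2h)^2+h^2\|\bar v_t\|^2\le h^2r_j^2\le h^2.
$$
This proves (23).

Finally, $j_{\max}K\ge c_0h^{-m/2}/8$ and $\mathbb E Y_T\le2hNT$. Choose $h$ such that $32hNT=c_0h^{-m/2}$. With probability at least $1/2$ we have $Y_T<j_{\max}K$, and then $p_t\ge h$ in every batch. By (13), $\mathbb E V_T\ge Th/(20m)\ge cT^{m/(m+2)}$. ∎

Part b concerns a single problem that does not depend on $T$. For its optimal admissible policy to have risk at most $\varepsilon$ with confidence above $1/2$, one needs $\Omega(\varepsilon^{-m/2})$ transitions, whatever the exploration. If $b$ is fixed at its true value, the minimizer sets $u$ to the largest observed disturbance, and its expected risk is $1/(T+1)$.

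*Remark:* The bound on the models in Assumption 1b cannot be dropped for $m\ge3$. Suppose that $b$ and both ends of $W_\theta$ are unrestricted. Take distinct unit vectors $\bar v_t$, and set $b_t=\lambda_t\bar v_t$ and $u_t=\lambda_t-1$. For $\lambda_t$ large enough, and the lower end of $W_\theta$ low enough, this parameter is admissible and has $p_t=1$. Without exploration, every transition then violates the constraint almost surely.

## VI. Conclusion

This paper quantified the safety obtained by requiring a learned robust MPC model to cover the observed transitions. For batch learning with $m\ge2$ inputs and polyhedral constraints, under Assumption 1, the worst-case expected number of violations from certified inputs is of order $T^{m/(m+2)}$, up to logarithmic factors. The condition therefore drives the average violation rate to zero without any excitation. The worst case is nonetheless far from the logarithmic count available with a known model, and it is attained both by the exact policy gradient step and by exact minimization. Whether the logarithmic factors in (7) are needed remains open, as do the sharp exponents for a single input and for non-polyhedral constraints.

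## References

[1] S. Gros and M. Zanon, "Towards safe reinforcement learning using NMPC and policy gradients: Part II – Deterministic case," arXiv:1906.04034, 2019.

[2] M. Zanon and S. Gros, "Safe reinforcement learning using robust MPC," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[3] S. Gros and M. Zanon, "Learning for MPC with stability & safety guarantees," *Automatica*, vol. 146, 2022.

[4] M. Bujarbaruah, A. Shetty, K. Poolla, and F. Borrelli, "Learning robustness with bounded failure: An iterative MPC approach," arXiv:1911.09910, 2019.

[5] Y. Gao, S. Yan, J. Zhou, M. Cannon, A. Abate, and K. H. Johansson, "Learning-based rigid tube model predictive control," arXiv:2304.05105, 2023.

[6] Y. Li, J. Yu, L. Conger, T. Kargin, and A. Wierman, "Learning the uncertainty sets for control dynamics via set membership: A non-asymptotic analysis," arXiv:2309.14648, 2023.

[7] C. Lei, S. Siriya, D. Nešić, and Y. Pu, "Learning-based homothetic tube MPC with non-asymptotic guarantees," arXiv:2607.12343, 2026.

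[8] A. Block, A. Rakhlin, and A. Shetty, "On the performance of empirical risk minimization with smoothed data," arXiv:2402.14987, 2024.

[9] T. Xie, D. J. Foster, Y. Bai, N. Jiang, and S. M. Kakade, "The role of coverage in online reinforcement learning," in *Proc. ICLR*, 2023.

[10] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, vol. 10, 1974.

[11] E. M. Bronshtein and L. D. Ivanov, "The approximation of convex sets by polyhedra," *Siberian Math. J.*, vol. 16, 1975.

[12] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, 2009.

[13] R. Ballerini and S. Resnick, "Records from improving populations," *J. Appl. Probab.*, vol. 22, 1985.

[14] I. Bárány and D. G. Larman, "Convex bodies, economic cap coverings, random polytopes," *Mathematika*, vol. 35, 1988.
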